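# The Price of Bias Correction: Tight Stability and Generalization Guarantees for Gradient Tracking, EXTRA and Exact Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses, decentralized SGD (D-SGD) satisfies the generalization bound of centralized SGD on every communication graph. We ask whether this remains true for the algorithms that remove its heterogeneity bias, and show that it does not. With $m$ agents, gradient tracking, EXTRA and exact diffusion exceed that bound by a factor $\Theta(\sqrt m)$ in the worst case, even when all agents have the same data distribution. We then determine, up to logarithmic factors, the stepsizes that avoid this loss. For $\beta$-smooth losses and spectral gap $\rho$, gradient tracking needs $\eta\beta$ below $\rho$, whereas EXTRA and exact diffusion need $\eta\beta$ below $\rho/\sqrt m$. Finally, we prove that no unbiased algorithm in a general linear class has the graph-independent stability of D-SGD.

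## 1. Introduction

Algorithmic stability bounds the generalization error of an algorithm by the effect of one training example on its output (Bousquet & Elisseeff, 2002). For SGD on convex, Lipschitz and smooth losses, Hardt et al. (2016) obtained in this way a bound proportional to the sum of the stepsizes divided by the sample size. This bound is tight (Zhang et al., 2022).

In decentralized learning, the sample is split among agents that communicate over a graph. Richards & Rebeschini (2020) recovered the centralized bound for one variant of D-SGD, while early bounds for the other variant deteriorated with the spectral gap (Sun et al., 2021; Zhu et al., 2022). Le Bars et al. (2024) removed this dependence. Their idea is to dominate the vector of per-agent deviations by a nonnegative linear recursion, and then to average over the agent whose example was replaced. The recursion conserves mass, so the graph disappears. Later work treats weaker assumptions on the loss (Zeng & Lei, 2025), high-probability bounds (Wang et al., 2026a), Markovian sampling (Wang et al., 2026b) and push-sum (Liang et al., 2026).

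With a constant stepsize, D-SGD is biased when the local objectives differ. There are three standard remedies:

- EXTRA (Shi et al., 2015);
- exact diffusion, also called NIDS or D² (Yuan et al., 2019; Li et al., 2019; Tang et al., 2018);
- gradient tracking (Xu et al., 2015; Di Lorenzo & Scutari, 2016; Nedić et al., 2017; Pu & Nedić, 2021).

Their optimization error has been studied in detail (Koloskova et al., 2021; Alghunaim & Yuan, 2022; Armacki et al., 2026). We know of no stability bound, upper or lower, for any of them. The closest result is the analysis of SCAFFOLD by Sun et al. (2024), which requires a central server. It was therefore not known whether one can remove the bias of D-SGD and keep its generalization guarantee.

### 1.1. Contributions

We answer this question in terms of the worst-case ratio $K$ between the generalization error and the centralized bound. Table 1 summarizes the results.

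**(1)** In Section 3, we prove that $K\le 2\sqrt m$ on every graph. We then extend the domination argument of Le Bars et al. (2024) to bias-corrected algorithms, and obtain **the centralized bound up to a factor 2 below an explicit stepsize**.

**(2)** In Section 4, we prove matching lower bounds on the generalization error itself. **The factor $\sqrt m$ is attained**, and the stepsize thresholds are sharp up to logarithms. The threshold of gradient tracking is about $\sqrt m$ times that of EXTRA and exact diffusion.

**(3)** In Section 5, we show that in a general class of linear algorithms, **unbiasedness and graph-independent stability are incompatible**.

**Table 1.** The ratio $K$ for convex losses, with $h=\eta\beta\le1/4$. [L] refers to Le Bars et al. (2024). In the last two columns, $m$ is a power of two, $\rho\le1/\mathrm{polylog}(m)$, and $\tilde\Theta$ hides powers of $\log m$.

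| Algorithm | $K$ on the worst graph | Largest $h$ with $K=O(1)$ | $K$ above this threshold |
|---|---|---|---|
| D-SGD [L] | $\le1$ | no restriction | – |
| Gradient tracking [**ours**] | $\Theta(\sqrt m)$ | $\tilde\Theta(\rho)$ | $\tilde\Theta(\sqrt m)$ |
| EXTRA, exact diffusion [**ours**] | $\Theta(\sqrt m)$ | $\tilde\Theta(\rho/\sqrt m)$ | $\tilde\Theta(\sqrt m\min\{1,h/\rho\})$ |

## 2. Background

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We set $J=\mathbf 1\mathbf 1^\top/m$ and $x_-=\max(-x,0)$, and $\bar x$ denotes the average of the rows of $x$.

### 2.1. Stability and Generalization

Each of $m\ge2$ agents holds $n$ examples $Z_{ik}\sim\mathcal D_k$, and all examples are independent. They form the dataset $S$. The population and empirical risks are
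$$R(\theta)=\frac1m\sum_k\mathbb E_{Z\sim\mathcal D_k}\ell(\theta;Z),\qquad R_S(\theta)=\frac1{mn}\sum_{i,k}\ell(\theta;Z_{ik}).$$
The generalization error of an output $A(S)$ is $\epsilon_{\rm gen}(A)=\mathbb E[R(A(S))-R_S(A(S))]$. Let $S^{(ij)}$ be $S$ with $Z_{ij}$ replaced by an independent copy.

**Lemma 2.1** (Lei & Ying, 2020; Le Bars et al., 2024, Lemma 2.2). *If the loss is $L$-Lipschitz, then*
$$|\epsilon_{\rm gen}(A)|\le\frac L{mn}\sum_{i,j}\mathbb E\|A(S)-A(S^{(ij)})\|.$$

### 2.2. Bias-Corrected Algorithms

Let $\Theta^t$ be the matrix whose rows are the local models $\theta_k^t$. Let $g^t$ have rows $\nabla\ell(\theta_k^t;Z_{I_k^tk})$. A *sampling rule* is any way of drawing the indices $I_k^t$ independently of the data. The default is uniform sampling with replacement.

All agents start from the same model, and we set $\Theta^{-1}=\Theta^0$ and $g^{-1}=0$. Given a mixing matrix $W$, we study
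$$\Theta^{t+1}=2W\Theta^t-W^p\Theta^{t-1}-\eta W^q(g^t-g^{t-1}),\qquad p\in\{1,2\},\quad q\in\{0,\dots,p\}.\tag{1}$$

The case $(p,q)=(1,0)$ is EXTRA with its usual matrices $2W-I$ and $W$. The case $(1,1)$ is exact diffusion. The cases with $p=2$ are the three usual forms of gradient tracking. For example, $(2,0)$ is
$$\Theta^{t+1}=W\Theta^t-\eta Y^t,\qquad Y^{t+1}=WY^t+g^{t+1}-g^t,\qquad Y^0=g^0.$$

Unrolling (1) gives
$$\Theta^t=\Theta^0-\eta\sum_{s<t}P_{t-1-s}(W)\,g^s,\qquad \sum_{t\ge0}P_t(\lambda)X^t=\frac{\lambda^q(1-X)}{1-2\lambda X+\lambda^pX^2}.\tag{2}$$
Since $P_t(1)=1$, the average model satisfies $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$. D-SGD has the same form with $W^t$ or $W^{t+1}$ in place of $P_t(W)$. Those matrices are nonnegative, whereas $P_t(W)$ in general is not.

### 2.3. Main Assumptions

**Assumption 2.2** (Loss). For every $Z$, the function $\ell(\cdot;Z)$ is convex, $L$-Lipschitz and $\beta$-smooth.

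**Assumption 2.3** (Mixing matrix). $W$ is symmetric, nonnegative and stochastic, and $W_{kk}\ge1/2$ for all $k$.

The eigenvalues of $W$ then lie in $[0,1]$, and its spectral gap is $1-\lambda_2(W)$. Sections 3 and 4 use both assumptions, together with $\eta\beta\le h\le1/4$. We assume nothing about data heterogeneity. Our benchmark is
$$\epsilon_{\rm SGD}=\frac{2L^2\eta T}{mn}.$$
Le Bars et al. (2024, Theorem 3.1 and Appendix E.1) show that it bounds the generalization error of every local model of D-SGD, and of their average, on every graph.

**Definition 2.4** (Inflation factor). For a given algorithm, $K(m,\rho,h)$ is the supremum of $|\epsilon_{\rm gen}(\bar\theta^T)|/\epsilon_{\rm SGD}$. The supremum is over all $W$ with spectral gap at least $\rho$, all losses and stepsizes with $\eta\beta\le h$, and all dimensions, distributions, $n$ and $T$.

## 3. Generalization Upper Bounds

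The bounds of this section hold for every sampling rule.

### 3.1. Arbitrary Graphs

**Theorem 3.1.** *For every algorithm (1) and every graph, both $|\epsilon_{\rm gen}(\bar\theta^T)|$ and $\frac1m\sum_k|\epsilon_{\rm gen}(\theta_k^T)|$ are at most*
$$2\sqrt m\,\epsilon_{\rm SGD}=\frac{4L^2\eta T}{n\sqrt m}.$$

*Sketch of proof (see Appendix B.1).* The primal–dual form of (1) is nonexpansive in a suitable Euclidean norm. A unit perturbation at one agent therefore moves the average model by at most $2/\sqrt m$. ∎

### 3.2. Recovering the Centralized Bound

To replace $1/\sqrt m$ by $1/m$, we need to control the sum of the agents' deviations. Define
$$P_t^\perp=P_t(W)-J,\qquad \tau=\sum_{t\ge0}\|P_t^\perp\|_\infty .$$

**Theorem 3.2.** *If $h\tau\le1/2$, then $|\epsilon_{\rm gen}(\bar\theta^T)|\le2\epsilon_{\rm SGD}$. Moreover, every agent $k$ satisfies*
$$|\epsilon_{\rm gen}(\theta_k^T)|\le(4+2\tau/T)\,\epsilon_{\rm SGD}.$$

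*Sketch of proof (see Appendix B.2).* We split the deviation into two parts. The first evolves through the matrices $P_t^\perp$ alone. Following Le Bars et al. (2024), we dominate it agent by agent with a nonnegative recursion and average over the replaced example. The second part is driven by an input that is the same at all agents. For such inputs, the Euclidean estimate behind Theorem 3.1 loses nothing. ∎

**Corollary 3.3.** *Let $\rho>0$.*

*(a) For gradient tracking, $\tau\le C\log^2m/\rho$. Hence $K(m,\rho,h)\le2$ when $h\le c\rho/\log^2m$.*

*(b) For EXTRA and exact diffusion, $K(m,\rho,h)\le1+12\sqrt m\,h/\rho$.*

The proof is in Appendix B.3. The two families differ because each row of $P_t(W)$ has $\ell_1$ norm $O(\log m)$ for gradient tracking. For $p=1$, a perturbation spreads as a wave with alternating signs, and this norm can be close to $\sqrt m$.

## 4. Generalization Lower Bounds

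### 4.1. The Worst Graph

**Theorem 4.1.** *For every algorithm (1) and $0<\rho\le1/2$,*
$$K(m,\rho,h)\ge c\left(1+\min\{\sqrt m,\;h/\rho^{p/2}\}\right).$$
*The instance uses $W=(1-\rho)I+\rho J$ and identical distributions $\mathcal D_k$, and its generalization error is positive. The same ratio is obtained under sampling without replacement whenever $C\sqrt m/\rho^{p/2}\le T\le n$.*

*Sketch of proof (see Appendix C.1).* Each example pushes one coordinate upwards, and the loss penalizes negative coordinates. D-SGD never triggers this penalty. Bias correction forces the disagreement of an agent to sum to zero over time, so an upward push is followed by an undershoot. The penalty then pushes upwards again, and these additional pushes accumulate in the average model. ∎

By Theorems 3.1 and 4.1, the inflation factor on the worst graph is $\Theta(\sqrt m)$ for every $h\in(0,1/4]$. Consider for instance one pass over the data, with $n$ large and the usual stepsize $\eta=\sqrt{m/n}/L$. The benchmark is $2L/\sqrt{mn}$. The worst-case generalization error of (1) is $\Theta(L/\sqrt n)$, which does not improve with the number of agents.

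### 4.2. Sharp Stepsize Thresholds

The next theorem matches Theorem 3.1 and Corollary 3.3(b), up to a logarithmic factor, at every stepsize.

**Theorem 4.2.** *Consider EXTRA or exact diffusion. If $m$ is a power of two and $0<\rho\le c/\log^4m$, then*
$$K(m,\rho,h)\ge\frac{c\sqrt m}{\log^{3/2}m}\min\{1,h/\rho\}.$$

*Sketch of proof (see Appendix C.2).* We use the same loss on a hypercube. A unit push spreads into a wave whose negative part has mass close to $\sqrt m$ and lasts about $1/\rho$ steps. At each step, the penalty adds a fixed fraction of that mass to the sum of the models. ∎

The third lower bound completes the picture for gradient tracking. It also covers multiple passes over the data.

**Theorem 4.3.** *Consider any algorithm (1). Let $m$ be a large enough power of two, and let $0<\rho^{p/2}\le h/\log^Cm$. There exist $W$ with spectral gap at least $\rho$, and $T$ within a factor $\log^Cm$ of $\rho^{-p/2}$, with the following property. For every $n\ge1$ and every sampling rule, some loss and distributions give*
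$$|\epsilon_{\rm gen}(\bar\theta^T)|\ge\frac{\sqrt m}{\log^Cm}\,\epsilon_{\rm SGD}.$$

*Sketch of proof (see Appendix C.3).* We use losses that are quadratic along the trajectory, so that repeated uses of an example add up. For gradient tracking, some high-degree agents receive a large curvature, which holds their models near zero. The response of the other agents then has a large negative part. ∎

The inflation factor of gradient tracking thus goes from at most $2$ to nearly $\sqrt m$ within a polylogarithmic window around $h=\rho$. Letting $\rho\to0$ with $n$ fixed also shows that Theorem 3.1 is nearly tight for arbitrarily many passes.

## 5. General Linear Algorithms

One may hope that another way of correcting the bias would avoid the loss. Call an algorithm *linear* if it satisfies the first identity in (2) for some continuous functions $P_t$ on $[0,1]$ such that
$$P_t(1)=1\qquad\text{and}\qquad \sup_{t,\lambda}|P_t(\lambda)|<\infty.$$
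Call it *unbiased* if $\sum_tP_t(\lambda)=0$ for every $\lambda<1$. This says that on a connected graph, constant but unequal local gradients leave no limiting disagreement. All algorithms (1) are linear and unbiased.

Let $S$ and $S'$ differ in one example. For D-SGD, averaging the per-agent estimate of Le Bars et al. (2024) gives $\mathbb E\|\bar\theta^T(S)-\bar\theta^T(S')\|\le2\eta LT/(mn)$ on every graph.

**Theorem 5.1.** *Fix an unbiased linear algorithm and any $\eta,\beta,L,K_0>0$. There exist $m$, $n$, $T$, a one-dimensional loss and a matrix $W$ satisfying Assumptions 2.2 and 2.3, and datasets $S,S'$ differing in one example, such that*
$$\mathbb E|\bar\theta^T(S)-\bar\theta^T(S')|\ge K_0\frac{\eta LT}{mn}.$$

The proof is in Appendix D. Unlike the results of Section 4, this theorem concerns worst-case stability rather than the generalization error.

## 6. Conclusion

Gradient tracking, EXTRA and exact diffusion do not inherit the graph-independent generalization bound of D-SGD. They lose a factor $\Theta(\sqrt m)$ in the worst case. They recover the bound below stepsize thresholds that we determined up to logarithms.

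Our lower bounds concern the gap between training and test risk, and do not rank the algorithms by excess risk. They use small edge weights and high-dimensional models. We have not determined $K$ inside the transition window of gradient tracking, or for EXTRA and exact diffusion when $\rho>c/\log^4m$.

---

# Appendix

## A. Technical lemmas

We write $(P*v)^t=\sum_{s<t}P_{t-1-s}(W)v^s$, and similarly for $P^\perp$. Expanding (2) gives
$$P_t(\lambda)=\begin{cases}\lambda^q\big(\lambda^t-t\lambda^{t-1}(1-\lambda)\big),&p=2,\\[2pt] \lambda^{q-1}\operatorname{Re}(\nu^{t+1}),\quad \nu=\lambda+\mathrm i\sqrt{\lambda(1-\lambda)},&p=1,\end{cases}\tag{3}$$
extended by continuity at $\lambda=0$. Here $|\nu|=\sqrt\lambda$ and $|\nu-1|=\sqrt{1-\lambda}$. For $p=1$, it follows that $|P_0|\le1$ and $|P_t(\lambda)|\le\lambda^{(t-1)/2}$ for $t\ge1$.

The first lemma is a primal–dual energy estimate, of the kind used in convergence proofs by Li et al. (2019), Alghunaim et al. (2021) and Xu et al. (2021).

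**Lemma A.1** (Energy). *Let $x=P*(r-u)$, where $u_k^t=H_k^tx_k^t$, $0\preceq H_k^t\preceq h'I$ and $0<h'\le1/4$.*

1. *$\|x^t\|\le2\sum_{s<t}\|r^s\|$.*
2. *If $r^s=Jr^s$ for all $s$, then $\|\bar x^t\|\le\sum_{s<t}\|\bar r^s\|$.*
3. *If $r^s=0$ for $s\ge1$, then $\sum_t\|u^t\|^2\le2h'\|r^0\|^2$.*

*Proof.* Let $v=r-u$ and $Q=(I-W)^{p/2}$, so that $Q^2=I-2W+W^p$. Taking differences shows that $x=P*v$ solves
$$x^{t+1}=W^px^t-Qy^t+W^qv^t,\qquad y^{t+1}=y^t+Qx^{t+1},\qquad x^0=y^0=0 .$$

Work in an orthonormal eigenbasis of $W$. For a scalar component with eigenvalue $\lambda$, put $\kappa=(1-\lambda)^{p/2}$ and $\mu=1-\kappa^2/2$. Then $\mu\ge\max\{1/2,\lambda^p\}$. Components with $\lambda^q=0$ stay at zero. Summing over the others, define
$$\mathcal E=\sum\lambda^{-q}(\mu x^2+y^2).$$
Then $\sqrt{\mathcal E}$ is a norm on states, $\|x\|^2\le2\mathcal E$, and $\|Jx\|^2\le\mathcal E$.

Consider one step $(x,y)\mapsto(x_+,y_+)$ with input $v$. Substituting $\kappa y=\lambda^px+\lambda^qv-x_+$ in $y_+^2-y^2=2\kappa yx_++\kappa^2x_+^2$ gives
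$$\begin{aligned}(\mu x_+^2+y_+^2)-(\mu x^2+y^2)&=2\lambda^qvx_+-\tfrac{\mu+\lambda^p}2(x_+-x)^2-\tfrac{\mu-\lambda^p}2(x_++x)^2\\&\le2\lambda^qvx+2\lambda^qv(x_+-x)-\tfrac14(x_+-x)^2\\&\le2\lambda^qvx+4\lambda^{2q}v^2 .\end{aligned}$$
Hence $\mathcal E_+\le\mathcal E+2\langle v,x\rangle+4\|v\|^2$. Since $\langle u,x\rangle\ge\|u\|^2/h'$, a step with input $-u$ decreases $\mathcal E$ by at least $\|u\|^2/h'$.

The input $r$ adds $(W^qr,QW^qr)$ to the new state. This increment has energy at most $\frac32\|r\|^2$, and exactly $\|r\|^2$ if $r=Jr$. Parts 1 and 2 follow from the triangle inequality for $\sqrt{\mathcal E}$. Part 3 follows by summing the decreases. ∎

The second lemma is a finite-dimensional form of the analyticity of symmetric Markov semigroups (Stein, 1970).

**Lemma A.2.** *For all $t\ge1$, $\;t\|W^{t-1}(I-W)\|_\infty\le4N_0$, where $N_0=\lceil\frac12\log_2m\rceil$.*

*Proof.* Fix $k$ and $a\in\{\pm1\}^m$, and let $f(\zeta)=e_k^\top(W-\zeta(I-W))^ta$.

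For $\zeta\in[-1,1]$, the matrix $W-\zeta(I-W)$ is stochastic by Assumption 2.3, so $|f(\zeta)|\le1$. For complex $|\zeta|\le1$, it is normal with eigenvalues in the unit disc, so $|f(\zeta)|\le\sqrt m$.

By Cauchy's estimate, all coefficients of $f$ have modulus at most $\sqrt m$. The truncation of $f$ at degree $N_0$ is therefore bounded by $1+\sqrt m\,2^{-N_0}\le2$ on $[-\frac12,\frac12]$.

Bernstein's inequality states that a polynomial of degree $N$ bounded by $M$ on $[-\frac12,\frac12]$ has derivative at most $2NM$ in absolute value at $0$. Thus $|f'(0)|\le4N_0$. Finally, $f'(0)=-t\,e_k^\top W^{t-1}(I-W)a$. ∎

The third lemma uses the test vector behind the uniform mixing of quantum walks on the hypercube (Moore & Russell, 2002).

**Lemma A.3.** *Let $\Gamma$ be a matrix indexed by $\{0,1\}^D$, with eigenvalue $\gamma_{|A|}$ on each character $\chi_A(k)=(-1)^{\sum_{a\in A}k_a}$. Let $l_0=\lceil D/2\rceil$, and suppose $|\gamma_l|\le|\gamma_{l_0}|/(4\sqrt D)$ for all $l\ne l_0$. Then every column of $\Gamma$ has $\ell_1$ norm at least $2^{D/2}|\gamma_{l_0}|/(4\sqrt D)$.*

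*Proof.* All columns have the same norm, which is at least the modulus of
$$\sum_k\mathrm i^{|k|}\Gamma_{k0}=\sum_l2^{-D}\binom Dl\gamma_l(1+\mathrm i)^{D-l}(1-\mathrm i)^l .$$
Isolate the term $l=l_0$ and use $2^{-D}\binom D{l_0}\ge1/(2\sqrt D)$. ∎

## B. Proofs of Section 3

Fix the indices. Run the algorithm on $S$ and on $S^{(ij)}$, and let $x^t$ be the difference of the two iterates.

For a convex $\beta$-smooth function $f$, the vector $w=\nabla f(\theta)-\nabla f(\theta')$ satisfies $\|w\|^2\le\beta\langle w,\theta-\theta'\rangle$. Hence $w=H(\theta-\theta')$ for a matrix $0\preceq H\preceq\beta I$: take $H=ww^\top/\langle w,\theta-\theta'\rangle$, or $H=0$ if $w=0$. By (2),
$$x=P*(r-Hx),\qquad 0\preceq H_k^t\preceq hI,\qquad\|r_k^t\|\le2\eta L\,\mathbb 1\{k=j,\ I_j^t=i\},$$
where $(Hx)_k^t=H_k^tx_k^t$.

Let $r_{\rm tot}=\sum_{s<T}\|r^s\|$. Each agent uses one index per step, so for all $k$ and $s$,
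$$\frac1{mn}\sum_{i,j}\|r_k^s\|\le\frac{2\eta L}{mn},\qquad\text{and hence}\qquad \frac L{mn}\sum_{i,j}\frac{r_{\rm tot}}m\le\epsilon_{\rm SGD}.\tag{4}$$

### B.1. Theorem 3.1

By Lemma A.1(1),
$$\|\bar x^T\|\le\frac1m\sum_k\|x_k^T\|\le\frac{\|x^T\|}{\sqrt m}\le2\sqrt m\,\frac{r_{\rm tot}}m .$$
Conclude with (4) and Lemma 2.1. ∎

### B.2. Theorem 3.2

With the same matrices $H_k^t$, define $a$ recursively by $a=P^\perp*(r-Ha)$, and let $b=x-a$. Then $\bar a^t=0$. Since $P_t(W)J=J$,
$$b=P*\big(J(r-Ha)-Hb\big).$$
Lemma A.1(2) gives, for $t\le T$,
$$\|\bar x^t\|=\|\bar b^t\|\le\frac{r_{\rm tot}+hA_1}m,\qquad A_1=\sum_{s\le T}\sum_k\|a_k^s\|.\tag{5}$$
The definition of $a$ gives the nonnegative recursion
$$\|a_k^t\|\le\sum_{s<t}\sum_l\big|(P^\perp_{t-1-s})_{kl}\big|\big(\|r_l^s\|+h\|a_l^s\|\big).\tag{6}$$

**Average model.** Sum (6) over $k$ and $t\le T$. The matrices $P_t^\perp$ are symmetric, so $A_1\le\tau(r_{\rm tot}+hA_1)$. Thus $hA_1\le r_{\rm tot}$, and (5) gives $\|\bar x^t\|\le2r_{\rm tot}/m$. The first claim follows from (4).

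**Local models.** We have $b=Jb-P^\perp*(Hb)$. Taking the maximum over agents and times $t\le T$,
$$\max\|b_k^t\|\le2r_{\rm tot}/m+h\tau\max\|b_k^t\|.$$
Hence $\|b_k^T\|\le4r_{\rm tot}/m$.

Let $\alpha_k^t$ be the average of $\|a_k^t\|$ over $(i,j)$. The coefficients in (6) do not depend on $(i,j)$, so (4) yields
$$\max\alpha_k^t\le\tau\Big(\frac{2\eta L}{mn}+h\max\alpha_k^t\Big).$$
Thus $\alpha_k^T\le4\tau\eta L/(mn)$. Add the two contributions and apply Lemma 2.1. ∎

### B.3. Corollary 3.3

(a) By (3) and Lemma A.2, $\|P_t^\perp\|_\infty\le2+4N_0$. With $\delta=1-\lambda$, we also have
$$|P_t(\lambda)|\le(1+e\,t\delta)e^{-t\delta}\le3e^{-t\delta/2}.$$
Hence $\|P_t^\perp\|_\infty\le\sqrt m\|P_t^\perp\|_{\rm op}\le3\sqrt m\,e^{-\rho t/2}$. Using the first bound for $t<\log m/\rho$ and the second afterwards gives $\tau\le C\log^2m/\rho$.

(b) By the bound following (3), $\sum_t\|P_t^\perp\|_{\rm op}\le1+(1-\sqrt{1-\rho})^{-1}\le3/\rho$. Therefore $A_2=\sum_{s\le T}\|a^s\|$ satisfies $A_2\le\frac3\rho(r_{\rm tot}+hA_2)$.

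If $h\le\rho/6$, then $A_1\le\sqrt mA_2\le6\sqrt m\,r_{\rm tot}/\rho$. The claim follows from (5), which does not require $h\tau\le1/2$. If $h>\rho/6$, it follows from Theorem 3.1. ∎

## C. Proofs of Section 4

Fix $\eta,\beta,L$ with $\eta\beta=h$, and start from $\theta^0=0$.

**The losses.** Given curvatures $\beta_z\in[0,\beta]$ and a closed convex cone $\mathcal C$, define
$$\phi(\theta)=\max\Big\{\langle w,\theta\rangle-\sum_z\frac{w_z^2}{2\beta_z}\;:\;w\in\mathcal C,\ \|w\|\le\frac L2\Big\},$$
where $w_z=0$ if $\beta_z=0$. This is the conjugate of a $1/\beta$-strongly convex function whose domain lies in the ball of radius $L/2$. So $\phi$ is convex, $\beta$-smooth and $L/2$-Lipschitz, and its gradient is the maximizer. We use two cases.

- *One-sided penalty.* $\mathcal C$ is the nonpositive orthant and $\beta_z=\beta'$ for all $z$. Then $\nabla\phi(\theta)=-\beta'\theta_-$.
- *Quadratic penalty.* $\mathcal C$ is the whole space. Then $\nabla\phi(\theta)=(\beta_z\theta_z)_z$.

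Each formula holds whenever its right side has norm at most $L/2$.

As in Zhang et al. (2022), different examples will act on different coordinates. An example of agent $k$ carries a label $z$, uniform on a set of $d$ coordinates. Its loss is
$$-\tfrac{\alpha L}2\theta_z+\phi_k(\theta),\qquad0<\alpha\le1 .$$
We may also omit the linear term for some agents.

The penalties cancel in $R-R_S$. Since $\|\bar\theta^T\|\le\eta LT$, the population value of the linear term tends to $0$ as $d\to\infty$. In the same limit, all labels in $S$ are distinct with probability tending to one. Hence
$$\epsilon_{\rm gen}(\bar\theta^T)=\frac{\alpha L}{2mn}\,\mathbb E\Big[\sum_{z\text{ in }S}\bar\theta_z^T\ \Big|\ \text{labels distinct}\Big]+o(1)\qquad(d\to\infty).\tag{7}$$

For $0<h'\le h$, define the *rectified response* of agent $j$ as the sequence in $\mathbb R^m$ given by
$$x=P*v,\qquad v^0=e_j,\qquad v^t=h'x_-^t\quad(t\ge1).$$
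Its mass $M_t=\mathbf 1^\top x^t=\sum_{s<t}\|v^s\|_1$ is nondecreasing, and $M_1=1$.

**Lemma C.1.** *Suppose $W$ has spectral gap at least $\rho$ and is invariant under a transitive group of permutations. Then $K(m,\rho,h)\ge M_N/16$ for every $N\ge1$. Under sampling without replacement with $2N\le T\le n$, the ratio $\epsilon_{\rm gen}/\epsilon_{\rm SGD}$ of the same instance has a limit at least $M_N/16$ as $d\to\infty$.*

*Proof.* Give all agents the same label distribution, $\alpha=1$, and the one-sided penalty with $\beta'=h'/\eta$. Write $x(j)$ and $v(j)$ for the response of agent $j$ and its input. Suppose that the labels are distinct and that no agent repeats an index.

We claim that the coordinate whose label is used by agent $j$ at time $s$ takes the values $\frac{\eta L}2x^{t-s}(j)$ across agents at each time $t\ge s$, and that unused coordinates are zero. This follows from (2) by induction on $t$, provided that the formula for $\nabla\phi$ applies. By transitivity, $\sum_jv_k^s(j)^2=\|v^s\|^2$. Lemma A.1(3) then gives
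$$\|\beta'(\theta_k^t)_-\|^2=\frac{L^2}4\sum_{s=1}^t\|v^s\|^2\le\frac{L^2}4\cdot2h'\le\frac{L^2}4 ,$$
so the formula does apply.

By (7), the ratio $\epsilon_{\rm gen}/\epsilon_{\rm SGD}$ tends to $\frac1{8T}\sum_{t=1}^TM_t$. This is at least $M_N/16$ when $T\ge2N$.

Under sampling with replacement, an index is repeated with probability at most $mT^2/n$. Conditionally on any indices, the ratio is at most $2\sqrt m$ in absolute value by Theorem 3.1. Letting $n\to\infty$ proves the bound on $K$. ∎

### C.1. Theorem 4.1

The next lemma quantifies an effect known in control as integrator windup. It uses only $P_t(1)=1$, so it applies to every linear algorithm.

**Lemma C.2.** *Let $W=(1-\rho)I+\rho J$ and $\pi_t=P_t(1-\rho)$. Suppose $\pi_t\in[\frac12,2]$ for $t<t_0$, and let $N\ge2t_0$. Let $x=P*v$, where $v\ge0$, $v^0=e_j$, and $v_j^t\ge h'(x_j^t)_-$ for $1\le t\le N$. Then $M=\mathbf 1^\top x^{N+1}$ satisfies*
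$$\frac{t_0}8\le M\Big(\frac1{h'}+\frac Nm+\frac{\max_{t<N}|U_t|}N\Big),\qquad U_t=\sum_{s\le t}(t+1-s)\pi_s.$$

*Proof.* If $M>m/4$, the term $MN/m$ already exceeds $t_0/8$. So assume $M\le m/4$. Since $P_t(W)=J+\pi_t(I-J)$,
$$x_j^t=\sum_{s<t}\big[\bar v^s+\pi_{t-1-s}(v_j^s-\bar v^s)\big].$$
We bound $\Sigma=\sum_{t=1}^N(N+1-t)x_j^t$ in two ways.

First, exchange the sums and use $|v_j^s-\bar v^s|\le\|v^s\|_1$. This gives
$$\Sigma\le N^2M/m+M\max_{t<N}|U_t|.$$

Second, for $1\le t\le t_0$,
$$x_j^t=\sum_{s<t}\big[\pi_{t-1-s}v_j^s+(1-\pi_{t-1-s})\bar v^s\big]\ge\frac12-\frac Mm\ge\frac14.$$
Also $\sum_{t\le N}(x_j^t)_-\le M/h'$. Hence $\Sigma\ge Nt_0/8-NM/h'$. Comparing the two bounds proves the lemma. ∎

We now prove the theorem. Put $\omega=\rho^{p/2}$. Since $M_1=1$, Lemma C.1 gives a ratio of at least $1/16$. This suffices when $\omega>1/4$.

Otherwise, let $t_0=\lfloor1/(4\omega)\rfloor\ge1/(8\omega)$ and $\lambda=1-\rho$. We check the hypotheses of Lemma C.2.

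- For $p=2$, (3) gives $1-2(t+1)\rho\le\pi_t\le1$. Moreover, $U_t=\lambda^q\sum_{s\le t}(s+1)\lambda^s\in[0,\rho^{-2}]$.
- For $p=1$, we have $|\nu^{t+1}-1|\le(t+1)\omega$ and $1\le\lambda^{q-1}\le2$. The denominator in (2) equals $\rho+\lambda(1-X)^2$, which gives $U_t=(\lambda^q-\lambda\pi_t)/\rho$.

In both cases, $\pi_t\in[\frac12,2]$ for $t<t_0$, and $|U_t|\le2/\omega^2$ for all $t$.

Apply Lemma C.2 to the rectified response with $h'=h$ and $N=\lceil\sqrt m/\omega\rceil$. We get
$$M_{N+1}\ge\frac1{64}\Big(\frac\omega h+\frac4{\sqrt m}\Big)^{-1}\ge\frac1{320}\min\{h/\omega,\sqrt m\}.$$
Lemma C.1 concludes. ∎

### C.2. Theorem 4.2

Let $m=2^D$, and give each edge of the hypercube the weight $\rho/2$. Then $W$ has eigenvalue $\lambda_l=1-\rho l$ on $\chi_A$, where $l=|A|$. For $|\zeta|>1$, write
$$\hat x=\sum_t\zeta^{-t}x^t,\qquad\hat P=\sum_t\zeta^{-t-1}P_t(W).$$
Then $x=P*v$ implies $\hat x=\hat P\hat v$.

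**Lemma C.3.** *Let $p=1$ and $\rho D\le\sigma\le c_0\sqrt\rho/D$, where $c_0$ is a small absolute constant. There exists $\zeta$ with $|\zeta|=1+\sigma$ and $|\zeta-1|\le2\sqrt{\rho D}$ such that*
$$\|\hat Pe_j\|_1\ge\frac{\sqrt m}{32\sigma\sqrt D}.$$

*Proof.* The hypothesis implies $\rho D\le1/4$. By (3), the eigenvalues of $\hat P$ are
$$\gamma_l=\frac{\lambda_l^{q-1}}2\Big(\frac{\nu_l}{\zeta-\nu_l}+\frac{\overline{\nu_l}}{\zeta-\overline{\nu_l}}\Big).$$
Take $\zeta=(1+\sigma)\nu_{l_0}/|\nu_{l_0}|$. Then $|\zeta-\nu_{l_0}|\le\sigma+\rho D\le2\sigma$. The bound on $|\zeta-1|$ follows from $|\nu_{l_0}-1|=\sqrt{\rho l_0}$.

The function $y\mapsto\sqrt{y(1-y)}$ has derivative at least $1/(4\sqrt{\rho D})$ on $(0,\rho D]$. Comparing imaginary parts, every other pole is at distance at least $\delta=\frac14\sqrt{\rho/D}$ from $\nu_{l_0}$. Since $\sigma/\delta\le4c_0/\sqrt D$, these poles are at distance at least $\delta/2$ from $\zeta$.

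For $c_0$ small enough, it follows that
$$|\gamma_{l_0}|\ge\frac1{5\sigma}-\frac2\delta\ge\frac1{8\sigma},\qquad|\gamma_l|\le\frac3\delta\le\frac1{32\sigma\sqrt D}\quad(l\ne l_0).$$
Apply Lemma A.3. ∎

Take $\sigma=\rho D$, which is allowed when $\rho\le c_0^2/D^4$. Consider the rectified response with $h'=\min\{h,\sigma/(128\sqrt D)\}$, and let $M=\sup_tM_t$.

Lemma A.1(1) gives $\|v^t\|\le2h'$ for $t\ge1$, so $\|\hat v-e_j\|\le2h'/\sigma$. Since $\|\hat P\|_{\rm op}\le1/\sigma$,
$$\|\hat x\|_1\ge\frac{\sqrt m}\sigma\Big(\frac1{32\sqrt D}-\frac{2h'}\sigma\Big)\ge\frac{\sqrt m}{64\sigma\sqrt D}.$$

On the other hand, $\|x^t\|_1=M_t+2\|x_-^t\|_1$ and $h'\sum_t\|x_-^t\|_1\le M$. Hence
$$\|\hat x\|_1\le M/\sigma+2M/h'\le3M/h'.$$
Combining the two bounds,
$$M\ge\frac{h'\sqrt m}{192\,\sigma\sqrt D}\ge\frac{c\sqrt m}{D^{3/2}}\min\{1,h/\rho\}.$$
Lemma C.1 concludes. ∎

### C.3. Theorem 4.3

In this subsection $m$ is large, and $\lesssim$ and $\gtrsim$ hide fixed powers of $\log m$.

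Fix $\zeta$ with $|\zeta|=1+\sigma$. For a diagonal $m\times m$ matrix $0\preceq H\preceq hI$, consider the linear system $x=P*(r-Hx)$. Let $G_H$ be its transfer matrix, so that $\hat x=G_H\hat r$. Lemma A.1(1) gives $\|G_H\|_{\rm op}\le2/\sigma$.

**Lemma C.4.** *Suppose that $W$ and a diagonal matrix $0\preceq H_0\preceq h_0I$ are invariant under a permutation group whose orbits all have size $\gtrsim m$. Let $F$ be one orbit, and let $G=G_{H_0}$. Assume that*
$$h_0+\sigma\le h,\qquad h_0\lesssim\sigma,\qquad|\zeta-1|\lesssim\sigma,$$
*and that for $j\in F$,*
$$\sum_{k\in F}|G_{kj}|\gtrsim\frac{\sqrt m}\sigma,\qquad|\mathbf 1^\top Ge_j|\gtrsim\frac1\sigma.$$
*Then there exists $T$ with $1/\sigma\lesssim T\lesssim1/\sigma$ such that, for every $n$ and every sampling rule, some instance has $|\epsilon_{\rm gen}(\bar\theta^T)|\gtrsim\sqrt m\,\epsilon_{\rm SGD}$.*

*Proof.* **Step 1: creating mass.** The number $\xi=\mathbf 1^\top Ge_j$ is the same for all $j\in F$. Consider the four sets
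$$\{k\in F:\pm\operatorname{Re}G_{kj}>0\},\qquad\{k\in F:\pm\operatorname{Im}G_{kj}>0\}.$$
The sum of $G_{kj}$ over one of them has modulus at least $\frac14\sum_{k\in F}|G_{kj}|$. By invariance, the same choice works for all $j\in F$. Let $E_j$ be the diagonal indicator matrix of this set, and let $H_j=H_0+\varepsilon E_j$ with $0<\varepsilon\le\sigma$.

Treating $-\varepsilon E_jx$ as an input gives $G_{H_j}=G-\varepsilon GE_jG_{H_j}$. Using this identity twice,
$$|\mathbf 1^\top G_{H_j}e_j|\ge|\xi|\Big(\frac\varepsilon4\sum_{k\in F}|G_{kj}|-1\Big)-\frac{8\varepsilon^2\sqrt m}{\sigma^3}.$$
Take $\varepsilon=\sigma/\log^Cm$ with $C$ large enough. The right side is then $\gtrsim\sqrt m/\sigma$.

**Step 2: choosing $T$.** Let $x(j)$ be the response of the system with matrix $H_j$ to the impulse $r^0=e_j$. Let $\Sigma_T=\sum_{t\le T}\mathbf 1^\top x^t(j)$, which does not depend on $j\in F$. By Step 1,
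$$\Big|\sum_T\zeta^{-T}\Sigma_T\Big|=\frac{|\zeta|}{|\zeta-1|}\,|\mathbf 1^\top G_{H_j}e_j|\gtrsim\frac{\sqrt m}{\sigma^2}.$$

Lemma A.1(1) gives $|\Sigma_T|\le2\sqrt m\,T$. For $C$ large enough, the terms with $T<1/(\sigma\log^Cm)$ or $T>\log m/\sigma$ therefore contribute at most half of this lower bound. Since $\sum_TT|\zeta|^{-T}\le2/\sigma^2$, some remaining $T$ satisfies $|\Sigma_T|\gtrsim\sqrt m\,T$.

**Step 3: the instance.** Each agent $j\in F$ draws its labels from its own block of $d$ coordinates. The other agents have no linear term. Agent $k$ has the quadratic penalty with curvature $(H_j)_{kk}/\eta$ on block $j$.

Suppose the labels are distinct. As long as the formula for $\nabla\phi_k$ applies, the dynamics are linear. A label used by agent $j$ at the times in a set $\mathcal T$ then has coordinate
$$\frac{\alpha\eta L}2\sum_{s\in\mathcal T,\,s<t}x^{t-s}(j)$$
at time $t$. By Cauchy–Schwarz, the squared norm of the vector in that formula is at most $\frac{\alpha^2L^2}4TV_k$, where
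$$V_k=\sum_{j\in F}\sum_s\big(H_jx^s(j)\big)_k^2.$$

Lemma A.1(3) gives $\sum_kV_k\le2(h_0+\varepsilon)m$. Since $V_k$ is constant on orbits, $V_k\lesssim\sigma$, and so $TV_k\lesssim1$. We can therefore choose $\alpha\le1$ with $\alpha\gtrsim1$ and $\alpha^2TV_k\le1$ for all $k$. By induction, the formula applies up to time $T$ for every index sequence.

By (7), the ratio $\epsilon_{\rm gen}/\epsilon_{\rm SGD}$ tends to $\alpha^2|F|\Sigma_T/(8mT)$ as $d\to\infty$. Its absolute value is $\gtrsim\sqrt m$. ∎

**EXTRA and exact diffusion.** Use the hypercube of Appendix C.2, with $H_0=0$, $F$ the set of all agents, and $\sigma=c_0\sqrt\rho/D$. The condition on $\rho$ gives $\rho D\le\sigma\le h$. Take $\zeta$ from Lemma C.3. Then $G=\hat P$ and $\mathbf 1^\top Ge_j=1/(\zeta-1)$, so all hypotheses of Lemma C.4 hold.

**Gradient tracking.** Let $D$ be the largest odd integer with $32(D+1)^32^D\le m$, and write $m=(B+1)2^D$. Then $32(D+1)^3\le B+1\le CD^3$.

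At each vertex of $\{0,1\}^D$, place one *hub* and $B$ *leaves*. Join each leaf, with weight $\rho$, to the hubs at its own vertex and at the $D$ adjacent vertices. Set
$$\sigma=(D+1)\rho,\qquad\zeta=1+\sigma,\qquad h_0=(B+1)^2\sigma .$$
Let $F$ be the set of leaves. Let $H_0$ equal $h_0$ on hubs and $0$ on leaves.

The condition on $\rho$ gives $h_0+\sigma\le h\le1/4$. In particular, $W$ satisfies Assumption 2.3 and is invertible. Translations of the cube and permutations of the leaves at a vertex generate a symmetry group with two orbits, the leaves and the hubs.

*Spectral gap.* Let $\mathcal L=I-W$. It has eigenvalue $\sigma$ on vectors that vanish on hubs and sum to zero over the leaves at each vertex. The orthogonal complement splits into planes, spanned by the normalized copies of $\chi_A$ on the leaves and on the hubs. On such a plane,
$$\mathcal L=\sigma\begin{pmatrix}1&-\sqrt B\,\vartheta\\-\sqrt B\,\vartheta&B\end{pmatrix},\qquad\vartheta=1-\frac{2|A|}{D+1}.$$
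For $A=\emptyset$, the eigenvalues are $0$ and $(B+1)\sigma$. Otherwise $1-\vartheta^2\ge2/(D+1)$. The smaller eigenvalue is then at least the determinant divided by the trace, which is $\sigma B(1-\vartheta^2)/(B+1)\ge\rho$.

*Column norms.* By (2), $\hat P=\sigma W^q(\sigma I+\mathcal L)^{-2}$. Hence
$$G=(\Lambda+H_0)^{-1},\qquad\Lambda=\hat P^{-1}\succeq(\sigma I+\mathcal L)^2/\sigma.$$
Let $\gamma_{|A|}$ be the upper-left entry of $G$ on the plane of $\chi_A$.

For $|A|=l_0$, we have $\vartheta=0$, so $\gamma_{l_0}=(1-\sigma)^q/(4\sigma)\ge1/(8\sigma)$. For $l\ne l_0$, we have $|\vartheta|\ge2/(D+1)$, and the Schur complement formula gives
$$\begin{aligned}\frac1{\gamma_l}&=\min_y\,(1,y)(\Lambda+H_0)(1,y)^\top\\&\ge\min_y\Big\{\sigma\big((B+1)y-\sqrt B\vartheta\big)^2+h_0y^2\Big\}=\frac{\sigma B\vartheta^2}2\ge32\sigma\sqrt D .\end{aligned}$$

For $j\in F$, sum the entries of $Ge_j$ over the leaves at each vertex. The result is a column of the matrix on the cube with eigenvalues $\gamma_l$. Lemma A.3 gives
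$$\sum_{k\in F}|G_{kj}|\ge\frac{2^{D/2}}{32\sigma\sqrt D}\gtrsim\frac{\sqrt m}\sigma .$$

*Column sums.* The vector $w=G\mathbf 1$ lies in the plane of $\chi_\emptyset$. On that plane, $\Lambda=\sigma I+\kappa(I-J)$ for some $\kappa\ge0$. At an agent $k$ where $w$ is smallest,
$$1=\big(\sigma+(H_0)_{kk}\big)w_k+\kappa(w_k-\bar w)\le\big(\sigma+(H_0)_{kk}\big)w_k.$$
So every entry of $w$ is at least $1/(\sigma+h_0)\gtrsim1/\sigma$. Since $G$ is symmetric, these entries are its column sums. Lemma C.4 applies and completes the proof. ∎

## D. Proof of Section 5

We prove Theorem 5.1. Put $h=\eta\beta$, which is now unrestricted, and
$$\bar P=\sup_{t,\lambda}|P_t(\lambda)|,\qquad M_0=6K_0,\qquad h'=\min\{h,1/(\bar PM_0)\}.$$
Choose the parameters of Lemma C.2 in the following order.

1. Take an integer $t_0>24M_0/h'$.
2. By continuity, take $\rho\in(0,\frac12]$ with $P_t(1-\rho)\in[\frac12,2]$ for all $t<t_0$.
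3. Unbiasedness implies $U_t=o(t)$. Take $N\ge2t_0$ with $\max_{t<N}|U_t|\le N/h'$.
4. Take $m\ge\max\{2,Nh'\}$, $W=(1-\rho)I+\rho J$, and $n=T=2(N+1)$.

For $z\in\{0,1\}$, let $\ell(\theta;z)=-\frac L2z\theta+\phi(\theta)$. Here $\phi$ is the one-dimensional one-sided penalty of Appendix C, with $\phi'(\theta)=-\min\{\beta\theta_-,L/2\}$. Start from $\theta^0=0$.

Let $S$ contain only zeros, so that its iterates stay at $0$. Let $S'$ contain a single $1$, held by agent $j$, and suppose this example is first drawn at time $s$. From then on, the iterates on $S'$ are $\frac{\eta L}2x^{t-s}$, where
$$x=P*v,\qquad v^0=e_j,\qquad v^t\ge\min\{hx_-^t,1\}\ge0$$
entrywise. Further draws of the example only add nonnegative terms to $v$.

Suppose that $\mathbf 1^\top x^{N+1}\le M_0$. Then $|x_j^t|\le\bar PM_0$ for $t\le N$, so $v_j^t\ge h'(x_j^t)_-$. Lemma C.2 gives $t_0/8\le3M_0/h'$, which contradicts the choice of $t_0$.

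The mass is nondecreasing, so it exceeds $M_0$ from time $N+1$ onwards. The event $s<T/2$ has probability at least $1-e^{-1/2}\ge1/3$, and $\bar\theta^T(S')\ge0$ always. Therefore
$$\mathbb E|\bar\theta^T(S)-\bar\theta^T(S')|\ge\frac13\cdot\frac{\eta L}2\cdot\frac{M_0}m=K_0\frac{\eta LT}{mn}.\qquad∎$$
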